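# Model Selection from Fitted Markovian Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each candidate state space for a Markov decision process (MDP) turns the data into a fitted model, made of state frequencies, transition probabilities and mean rewards. Hallak, Di-Castro and Mannor showed that ranking these models by penalized likelihood can fail, and compared candidates on products of their state spaces instead. We ask whether the products are needed, or whether the fitted models already reveal the correct candidate.

We first prove that no fixed real-valued objective of the fitted model always identifies the correct candidate. Nevertheless, a weakly consistent scalar score exists: the average bisimulation distance within the fitted model, with a slowly vanishing discount and a size penalty. We then show that giving up the products has an exponential cost. With $n$ states per stage, horizon $H$ and separately fitted models, the sample size needed for value error $\varepsilon$ lies between $(n-1)^{2H}/\varepsilon^2$ and $(2n)^{2H}/\varepsilon^2$, up to polynomial factors. It remains exponential when the models share their data, whereas with products it is polynomial.

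**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov Processes

**Keywords:** Model Selection, State Abstraction, Bisimulation Metrics, Sample Complexity

## 1. INTRODUCTION

An MDP can be optimized only after its state space has been chosen. Suppose that several experts each propose a mapping from observations to states, fit an MDP on their own states, and hand in the result. One of the mappings is correct. We see the fitted MDPs, but not how the states of one expert overlap those of another.

Classical criteria such as AIC and BIC work with this information. Hallak, Di-Castro and Mannor [7] showed that penalized likelihood can choose wrongly even with unlimited data. Their remedy for arbitrary candidates returns to the observations and tests for aliased states in the product of two state spaces. This leaves a question open: *Is the fault in the likelihood, or is the necessary information absent from the fitted models?*

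Our conceptual contribution is that the information is present, but no fixed objective captures it. Replacing the log-likelihood by any other continuous function leaves the criterion inconsistent (Theorem 1). However, an explicit score whose objective changes slowly with the amount of data is consistent for all candidate sets (Theorems 2 and 3).

Our quantitative contribution is the cost of using only this information. A wrong candidate can have a constant value error while its transition matrices equal those of the correct model and its rewards are exponentially close to them. We prove upper and lower bounds on the sample size whose exponential factors are both of the form $(\Theta(n))^{2H}$ (Theorems 4 and 5). This gives a statistical justification for the product construction of [7].

Section 2 fixes notation and Section 3 discusses related research. Section 4 treats fixed objectives and Section 5 gives the consistent score. Sections 6 and 7 contain the finite sample bounds, and Section 8 lists what remains open.

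## 2. SETUP

*Definition 1.* A *problem* consists of a finite observation set $\mathcal O$, a finite action set $\mathcal U$, a transition kernel $p(o'|o,u)$, a reward law on $[0,1]$ for each pair $(o,u)$, and a policy $\pi(u|o)$. The data are a trajectory of $T$ transitions.

*Assumption 1.* The observation chain is irreducible under $\pi$, and $\beta=\min_{o,u}\pi(u|o)>0$.

*Definition 2.* A *candidate* is a mapping $F$ from $\mathcal O$ onto a set $\mathcal S^F$, taken up to renaming of states. Let $(o,u,r,o')$ be a stationary transition. The *fitted model* $M^F=(\mu,P,R)$ is given by
$$\mu(s,u)=\mathbb P(F(o)=s,u),\qquad P(s'|s,u)=\mathbb P(F(o')=s'\mid F(o)=s,u),$$
$$R(s,u)=\mathbb E[r\mid F(o)=s,u].$$
The *empirical model* $\hat M^F$ uses sample frequencies and means, with fixed default values at unvisited pairs.

*Definition 3.* A candidate $F$ is *exact* if the mean reward and the law of $F(o')$ given $(o,u)$ depend on $o$ only through $F(o)$. The *correct* candidate $F^*$ is the coarsest exact one, and its fitted model is $M^*$.

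Equivalently, $F^*$ is exact and $M^*$ has no two bisimilar states [6].

*Assumption 2.* One of the distinct candidates $F^1,\dots,F^K$ is correct.

*Definition 4.* A criterion is *marginal* if it depends on the data only through $T$ and the list of empirical models. It is a *score* if it maximizes some $J_T(\hat M^{F})\in\mathbb R$, with ties going to the first candidate listed. It is *weakly consistent* if, for every problem and candidate list, it selects $F^*$ with probability tending to one.

In [7] each observation is generated from the current state. Definition 1, the usual setting of state abstraction, also lets the irrelevant part of an observation have memory. Our negative results use this freedom.

*Example 1.* Let $o=(x,y)$, where $x$ is a fresh fair bit, the reward is $x$, and $y$ is an independent, slowly changing binary chain. The candidate $x$ is correct, and $(x,y)$ is exact but not correct. The candidate $y$ is not exact, although its transitions are the easiest to predict.

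## 3. PREVIOUS WORK

Besides their likelihood counterexample and their product test, Hallak et al. [7] propose delayed reward scores $\mathrm{RE}_d$, which are consistent when all states have distinct $d$-step expected rewards. Jiang, Kulesza and Singh [9] give finite sample guarantees for nested candidates. Xie and Jiang [14] obtain polynomial guarantees for arbitrary candidate value functions through a tournament on common refinements. Van der Laan, Syrgkanis and Kallus [13] study further Bellman tournaments. These tournaments use joint statistics of two candidates.

Jiang [8] explains why the likelihood of latent transitions is biased when the dynamics are stochastic. Freed et al. [5] remove this bias with a second predictor that reads the raw history. Sunehag and Hutter [11] score a feature map by the likelihood of an entire target sequence, and their guarantee concerns the law of that sequence. When observations are emitted independently given the state, the mutual information between consecutive states is a natural objective [1]. We know of no earlier marginal criterion that is consistent in the generality of Section 2, and of no lower bound for all marginal criteria.

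A fitted model cannot be validated in isolation, since it is also the fitted model of an exact candidate in some other problem. This resembles the unlearnability of the Bellman error [12, Section 11.6], but it does not prevent comparisons between fitted models.

We borrow several tools. The bisimulation metric is due to Ferns, Panangaden and Precup [4], and is used as a regression target for representations in [15]. Our score is its Gini mean difference. The disjoint intervals argument in Section 4 is Debreu's [3]. The potentials in Section 6 are standard for the convex order [2]. The cyclic argument in Section 7 is the one behind the Steinhaus–Trybuła paradox [10].

## 4. FIXED OBJECTIVE CRITERIA

**Theorem 1.** *Let $J$ be a real-valued function of the fitted model.*

*(a) It is impossible that $J(M^*)\ge J(M^F)$ for every problem and candidate, with strict inequality whenever $F\neq F^*$ has as many states as $F^*$.*

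*(b) If $J$ is continuous on the models of each size, and $\mathrm{pen}_T(n)\to0$ for each $n$, then the score $J(\hat M^F)-\mathrm{pen}_T(|\mathcal S^F|)$ is not weakly consistent.*

*Both statements already hold for single-action problems with Bernoulli rewards.*

Part (b) covers AIC, BIC, $\mathrm{RE}_0$ and mutual information. Part (a) assumes no regularity of $J$.

The proof uses models of period three. From a start state the process moves to a sign $b\in\{-1,+1\}$, then to a position $j\in\{0,\dots,k\}$, and then back to the start. Position $j$ pays a Bernoulli reward of mean $v_j$, and the other states pay zero. Let $p$ be the joint law of $(b,j)$. We call $(p,v)$ a *table* if all entries of $p$ are positive, $0<v_0<\dots<v_k<1$, and
$$\det p:=p(+,k)p(-,0)-p(+,0)p(-,k)>0.$$
A table has no two bisimilar states. It is *binary* if $k=1$.

Write $(p,v)\to(p',v')$ if one can randomly generate $b'$ from $b$, and $j'$ from $(b,j)$, so that $(b',j')$ has law $p'$ and $v'_{j'}=\mathbb E[v_j\mid j']$. Such an arrow defines a problem whose observations are the start state and the possible pairs $(b,b')$ and $(j,j')$. The first coordinate is the correct candidate, with model $(p,v)$. The second coordinate is a candidate with model $(p',v')$.

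The next lemma shows that a chain of arrows can *increase* the dependence between $b$ and $j$, with an arbitrarily small change in the rewards.

**Lemma 1.** *Let $(p,v)$ be binary and $0<\tau<\min\{p(+,0),p(-,1)\}$. Obtain $p^\tau$ by moving mass $\tau$ from $(+,0)$ to $(+,1)$ and mass $\tau$ from $(-,1)$ to $(-,0)$. Then finite chains of arrows lead from $(p,v)$ to binary tables arbitrarily close to $(p^\tau,v)$. If $(p,v)$ is invariant under $(b,j,v)\mapsto(-b,1-j,1-v)$, these tables can be taken invariant too.*

**Proof.** Fix an odd $k\ge3$ and a large $N$, and put $m=\tau/N$. Throughout, $b'=b$.

First rename position $1$ as $k$. For each $b$ and $0<j<k$, move mass $mj/k$ from $(b,k)$ and mass $m(1-j/k)$ from $(b,0)$ to $(b,j)$. The new rewards are linear in $j$, so the increments $e_j=v_j-v_{j-1}$ lie in $(0,1/k]$.

Next repeat the following step $N$ times. Move all the mass of each interior cell $(b,j)$ to $(b,j+b)$. Simultaneously move mass $m$ from $(+,0)$ to $(+,1)$, and mass $m$ from $(-,k)$ to $(-,k-1)$.

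Every interior cell still has mass $m$, and the law of $j$ is unchanged. With $\theta_i=m/\mathbb P(j=i)$, the rewards become
$$v_0'=v_0+\theta_0e_1,\qquad v_j'=\tfrac12(v_{j-1}+v_{j+1})\quad(0<j<k),\qquad v_k'=v_k-\theta_ke_k.$$
Hence $e_j'=\frac12(e_{j-1}+e_{j+1})$ for $1<j<k$, while $e_1'=(\frac12-\theta_0)e_1+\frac12e_2$, and symmetrically for $e_k'$. For large $N$ the increments therefore stay in $(0,1/k]$. The corner masses stay positive and each step increases the determinant, so every intermediate model is a table.

Over the $N$ steps the corner masses change by $\pm\tau$, as required. Each end reward $v_i$, $i\in\{0,k\}$, changes by at most $N\theta_i/k=\tau/(k\,\mathbb P(j=i))$.

Finally, merge each interior position into the nearer end. The interior has total mass $2(k-1)m$, so letting $N\to\infty$ and then $k\to\infty$ proves the approximation. Every step respects the stated symmetry. □

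**Proof of Theorem 1.** For $x,\rho\in(0,1)$ let $Q(x,\rho)$ be the binary table with
$$p(b,j)=\tfrac14\bigl(1+\rho\, b(2j-1)\bigr),\qquad v=\bigl(\tfrac{1-x}2,\tfrac{1+x}2\bigr).$$
These are exactly the invariant binary tables. Flipping $j$ and $b$ independently, with probabilities $(1-\alpha)/2$ and $(1-\alpha')/2$, gives
$$Q(x,\rho)\to Q(\alpha x,\alpha\alpha'\rho),\qquad \alpha,\alpha'\in(0,1].\tag{1}$$

(a) Suppose $J$ has the stated property, so that it is nonincreasing along arrows. By (1) and strictness, the open interval
$$I_x=\bigl(J(Q(x,\tfrac14)),\,J(Q(x,\tfrac12))\bigr)$$
is nonempty.

Let $\frac34<x'<x<1$. Lemma 1 with $\tau=\frac18$ leads from $Q(x,\frac14)$ to some $Q(x'',\rho'')$ with $x''>x'$ and $\rho''>\frac23$. Since $(x'/x'')\rho''>\frac12$, one more arrow (1) reaches $Q(x',\frac12)$. Thus $I_{x'}$ lies entirely below $I_x$. We have uncountably many disjoint open intervals, each containing a rational number, which is impossible.

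(b) Suppose the score is weakly consistent. By continuity and the law of large numbers, $J$ is nonincreasing along arrows. Lemma 1 and continuity then give $J(p,v)\ge J(p^\tau,v)$.

Let $(p,v)$ and $(\tilde p,v)$ be binary tables with the same law of $j$. Starting from $p$, keep $b$ with a small probability $\eta$, and otherwise redraw it from a law chosen to produce the $b$-marginal of $\tilde p$. The determinant of a binary table is a covariance, so the result $p'$ has determinant $\eta\det p$. Therefore $\tilde p=(p')^\tau$ with $\tau=\det\tilde p-\eta\det p>0$. It follows that $J(p,v)\ge J(\tilde p,v)$, and exchanging the roles gives equality.

Now take the problem $Q(\frac12,\frac12)\to Q(\frac12,\frac14)$, in which $j'=j$, and run it from the start for a whole number of periods. With probability tending to one, both empirical models are binary tables with the same law of $j$ and the same rewards. Their scores are then equal, so the wrong candidate is selected if it is listed first. □

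## 5. DISPERSION BASED CRITERION

A wrong candidate averages over states that behave differently. We therefore look for the model whose states are furthest apart.

For a finite MDP and $0<\gamma\le\frac12$, consider the equations
$$d(s,z)=\max_u D_u(s,z),\qquad D_u(s,z)=|R(s,u)-R(z,u)|+\gamma W_d\bigl(P(\cdot|s,u),P(\cdot|z,u)\bigr),\tag{2}$$
where $W_d$ is the Wasserstein distance with cost $d$. We use the following facts from [4]. The right side defines a monotone $\gamma$-contraction on pseudometrics in the supremum norm. Its iterates from zero increase to its unique fixed point $d_\gamma\le2$, which vanishes exactly on bisimilar pairs.

*Definition 5.* The *dispersion* of $M=(\mu,P,R)$ is
$$G_\gamma(M)=\sum_u\sum_{s,z}\mu(s,u)\,\mu(z,u)\,D_u(s,z).$$
The *dispersion criterion* maximizes $G_{1/\log T}(\hat M^F)-|\mathcal S^F|\,T^{-1/4}$, for $T\ge8$.

For the analysis only, solve (2) on the disjoint union of $M^*$ and $M^F$. The solution restricts to the metric of each part. Put
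$$a_\gamma(F)=\mathbb E\,d_\gamma\bigl(F^*(o),F(o)\bigr),$$
and let $\mu_{\min}$ be the smallest state-action probability in $M^F$.

**Theorem 2.** *Under Assumption 1, every candidate $F$ satisfies*
$$G_\gamma(M^*)-G_\gamma(M^F)\ \ge\ (\beta\mu_{\min}-3\gamma)\,a_\gamma(F).$$

**Proof.** For a real $c$ and a signed measure $\nu$ of total mass zero, define the seminorm
$$\|(c,\nu)\|=|c|+\gamma\sup\Bigl\{\int f\,d\nu:\ f\text{ is 1-Lipschitz for }d_\gamma\Bigr\}.$$
By Kantorovich duality, $D_u(s,z)$ is the distance in this seminorm between the pairs $(R,P)$ at $(s,u)$ and at $(z,u)$.

Take a stationary transition, and let $(x,x')$ and $(y,y')$ be its images under $F^*$ and $F$. Write $a=a_\gamma(F)$ and
$$\xi=\bigl(R^*(x,u),P^*(\cdot|x,u)\bigr),\qquad \eta=\bigl(R^F(y,u),P^F(\cdot|y,u)\bigr),\qquad\zeta=\mathbb E[\xi\mid y,u].$$

Since $F^*$ is exact, $\zeta$ and $\eta$ have the same reward coordinate. Their second coordinates are the laws of $x'$ and $y'$ given $(y,u)$. The pair $(x',y')$ couples these laws, so stationarity gives $\mathbb E\|\zeta-\eta\|\le\gamma a$.

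At each observation, an action attaining the maximum in (2) has probability at least $\beta$. Hence $\mathbb E\|\xi-\eta\|\ge\beta a$, and
$$\mathbb E\|\xi-\zeta\|\ge(\beta-\gamma)a.\tag{3}$$

Let tildes denote an independent copy, and put $G_0=\mathbb E[\mathbf 1\{u=\tilde u\}\|\zeta-\tilde\zeta\|]$. By the triangle inequality,
$$G_\gamma(M^F)=\mathbb E[\mathbf 1\{u=\tilde u\}\|\eta-\tilde\eta\|]\le G_0+2\gamma a.$$

In $G_\gamma(M^*)=\mathbb E[\mathbf 1\{u=\tilde u\}\|\xi-\tilde\xi\|]$, condition on $(y,u,\tilde y,\tilde u)$ with $u=\tilde u$. If $y\ne\tilde y$, Jensen's inequality bounds the conditional expectation below by $\|\zeta-\tilde\zeta\|$. If $y=\tilde y$, then $\zeta=\tilde\zeta$, and Jensen's inequality in $\tilde\xi$ alone gives the lower bound $\mathbb E[\|\xi-\zeta\|\mid y,u]$. Therefore, by (3),
$$G_\gamma(M^*)\ge G_0+\sum_{y,u}\mu(y,u)^2\,\mathbb E[\|\xi-\zeta\|\mid y,u]\ge G_0+\mu_{\min}(\beta-\gamma)a.$$
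Subtracting the two bounds proves the theorem. □

**Theorem 3.** *Under Assumptions 1 and 2, the dispersion criterion is weakly consistent.*

**Proof.** Suppose the rewards and transition rows of a model change by at most $\delta$, the latter in $\ell_1$. On pseudometrics bounded by $2$, the operator (2) changes by at most $3\delta$, so its fixed point changes by at most $6\delta$. Empirical parameters of a finite irreducible chain have error $O_P(T^{-1/2})$. Hence so does the dispersion, uniformly in $\gamma\le\frac12$.

For large $T$, the choice $\gamma=1/\log T$ makes the coefficient in Theorem 2 at least $\beta\mu_{\min}/2$. If $F$ properly refines $F^*$, its dispersion is then no larger than that of $F^*$, while its penalty is larger by at least $T^{-1/4}$. It loses with probability tending to one.

Otherwise $F$ merges two observations whose correct states are not bisimilar. The triangle inequality gives $a_{1/2}(F)>0$. Let $d^{(m)}_\gamma$ be the $m$th iterate of (2) from zero, and fix $m$ with $\mathbb E\,d^{(m)}_{1/2}(F^*(o),F(o))>0$. Induction on $m$ shows that
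$$d_\gamma\ge d^{(m)}_\gamma\ge(2\gamma)^m d^{(m)}_{1/2}.$$
Theorem 2 therefore gives a dispersion gap of at least $c(\log T)^{-m}$ for some $c>0$. This dominates both the penalty and the estimation error. A union bound over the candidates finishes the proof. □

A fixed discount suffices on problems with $\beta\mu_{\min}>3\gamma$. By Theorem 1, no choice of fixed objective works without some restriction on the problems.

## 6. FINITE SAMPLE GUARANTEES

In this section and the next we consider policy evaluation, so there is a single action. An episode passes through stages $1,\dots,H$, and each candidate has at most $n$ states per stage.

We use the independent transitions model of batch reinforcement learning [14]. A *batch of size $T$* contains $T$ transitions from each stage, all independent, each distributed as that stage of an episode. The candidates may be fitted on one shared batch or on separate independent batches.

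Let $V_h^F\in[0,H]$ be the expected remaining reward at stage $h$ in $M^F$, with $V^F_{H+1}=0$. The correct model gives the true values $V_h^*$.

*Definition 6.* Put $a_h(F)=\mathbb E\,|V^F_h(F(o_h))-V_h^*(F^*(o_h))|$. The *loss* of $F$ is $L(F)=a_1(F)$.

For candidates $i,j$ define
$$U^i_h(t)=\mathbb E\,|V^i_h(F^i(o_h))-t|,\qquad \Delta_h(i,j)=\max_{t\in[0,H]}\bigl(U^j_h(t)-U_h^i(t)\bigr)_+,$$
$$S(i,j)=\sum_{h=1}^H(2n)^{h-1}\Delta_h(i,j),\qquad\Gamma(i,j)=S(i,j)-S(j,i).$$
The *potential criterion* minimizes $\max_j\hat\Gamma(i,j)$, where $\hat\Gamma$ is computed from the empirical models. It is marginal.

**Theorem 4.** *Under Assumption 2, with shared or separate batches, the potential criterion selects with probability at least $1-\eta$ a candidate of loss at most*
$$CH^2(2n)^{H+1}\sqrt{\frac{n^2+\log(KH/\eta)}{T}},$$
*where $C$ is an absolute constant.*

**Proof.** Fix $F$. Let $X$ and $Y$ be the true and fitted values at stage $h$, and let $X'$ and $Y'$ be those at stage $h+1$. The two Bellman equations give
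$$\mathbb E[X-Y\mid F(o_h)]=\mathbb E[X'-Y'\mid F(o_h)].$$
Consequently $|\mathbb E\,\psi(Y)(X-Y)|\le\|\psi\|_\infty a_{h+1}$ for every function $\psi$. With $\operatorname{sgn}0=0$ we also have
$$|X-t|\ge|Y-t|+\operatorname{sgn}(Y-t)(X-Y)+\mathbf 1\{Y=t\}|X-Y|.$$

Take expectations, first for a single $t$ and then after summing over the at most $n$ values of $Y$. This yields
$$\Delta_h(*,F)\le a_{h+1},\qquad a_h\le n\Delta_h(F,*)+(n-1)a_{h+1}.$$
The second inequality gives $a_h\le\sum_{l\ge h}n(n-1)^{l-h}\Delta_l(F,*)$, and in particular $a_1\le nS(F,*)$. Substituting into the first gives
$$S(*,F)\le S(F,*)\sum_{m\ge1}\frac{n(n-1)^{m-1}}{(2n)^m}=\frac n{n+1}S(F,*).$$
Hence
$$\Gamma(F,*)\ge\frac{L(F)}{n(n+1)}.\tag{4}$$

We turn to estimation. For each candidate and stage, consider the joint law of $(s,s')$ and the vector $(\mu(s)R(s))_s$. By Hoeffding's inequality and a union bound over sign patterns, with probability at least $1-\eta$ all of these have $\ell_1$ error at most
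$$\delta=\sqrt{2\bigl(n^2+\log(2KH/\eta)\bigr)/T}.$$

Let $E_h=\sum_s\mu_h(s)|\hat V_h(s)-V_h(s)|$. Subtracting the Bellman equations, each multiplied by its own state frequencies, gives $E_h\le E_{h+1}+(2H+1)\delta$. Thus $E_h\le3H^2\delta$ and $|\hat U-U|\le4H^2\delta$. It follows that
$$|\hat\Gamma-\Gamma|\le e:=32H^2(2n)^{H-1}\delta.$$
By (4), $\Gamma(*,j)\le0$ for all $j$. The selected candidate $i$ therefore satisfies $\Gamma(i,*)\le2e$. A second use of (4) finishes the proof. □

For comparison, products give a polynomial bound, by the principle of [7, 14]. Let
$$\mathrm{Res}(i,j)=\sum_h\mathbb E\,\Bigl|\mathbb E\bigl[r_h+V^i_{h+1}-V^i_h\ \big|\ F^i(o_h),F^j(o_h)\bigr]\Bigr|,$$
with the values evaluated along the transition. Exactness gives $\mathrm{Res}(*,j)=0$, and telescoping gives $L(F^i)\le\mathrm{Res}(i,*)$. On a shared batch, the estimates above bound the plug-in error by $8H^3\delta$, with $n^3$ replacing $n^2$ in $\delta$. Minimizing $\max_j\widehat{\mathrm{Res}}(i,j)$ thus achieves loss $\varepsilon$ with
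$$T=O\bigl(H^6(n^3+\log(KH/\eta))/\varepsilon^2\bigr).$$

## 7. LOWER BOUNDS

We now show that the exponential factor in Theorem 4 is necessary. In the construction, the wrong state follows the correct one and gradually catches up with it. Its upward and downward corrections cancel in its own transition statistics.

**Theorem 5.** *Let $n\ge3$, $k=n-1$, $H\ge2$ and $0<\varepsilon\le1/(72k)$. There is a problem with a correct candidate $F^*$ and a candidate $F$ of loss $L(F)>\varepsilon$, both with $n$ states per stage, such that the following hold.*

*(a) The fitted models have identical state distributions and transition matrices. Their rewards differ only at stage $H$, by at most $3\varepsilon k^{-H}$.*

*(b) With separate batches of size $T\le k^{2H}/(400\varepsilon^2)$, every marginal criterion selects $F$ with probability at least $1/4$, for one of the two orderings of the candidates.*

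*(c) With $\varepsilon=1/(72k)$ and a shared batch of size $T\le k^{H-1}$, the same holds with probability at least $c_n>0$, a constant depending only on $n$. For scores one may take $c_n=1/(5k)$.*

The example has no rare or nearly aliased states. Every state has probability at least $1/(4kH^2)$ within its stage, and correct states of the same stage differ in value by at least $1/(3k)$.

### 7.1 The construction

An observation at stage $h$ is a pair $(x,y)\in\{0,\dots,k\}^2$ with $|x-y|\le1$. The candidates are $F^*=x$ and $F=y$. Call $1,\dots,k-1$ *interior*, and set
$$q_h=\frac1{4kh^2},\quad\alpha_h=1-(k-1)q_h,\quad f_1=2\varepsilon,\quad f_{h+1}=\frac{\alpha_{h+1}f_h}k,\quad m_h=\frac{\alpha_h}2-f_h.$$
Then $\alpha_h\ge\frac34$, $\prod_{h\ge2}\alpha_h\ge\frac34$ and $m_h\ge\frac13$. Also $f_h\le q_h/4$, because $h^22^{1-h}\le\frac94$.

At stage $h$ the observation will have the following law, which we also use to start stage 1:

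- Each interior value of $x$ has probability $q_h$, and each end has probability $\alpha_h/2$.
- Each pair $(j,j+1)$ and $(j+1,j)$ has probability $f_h$. Otherwise $y=x$.

The next state $x'$ takes each interior value with probability $q_{h+1}$. It equals $k$ with probability $\alpha_{h+1}x/k$, and equals $0$ otherwise. We set $y'=x'$, except in the following two cases and their mirror images under $j\mapsto k-j$:

1. If $(x,y)=(1,0)$ and $x'=k$, then $y'=k-1$.
2. If $(x,y)=(0,0)$ and $x'$ is interior, then $y'=x'-1$ with probability $f_{h+1}/(m_hq_{h+1})\le\frac34$.

These rules give each pair $(j,j-1)$ probability $f_{h+1}$, and their mirror images do the same for $(j,j+1)$. So the stated law holds at every stage.

The only reward is at stage $H$, and is Bernoulli with mean $\frac14+\frac{x}{2k}$. The candidate $x$ is exact, with values
$$V_h^*(j)=\tfrac12+\tfrac12\bigl(\tfrac jk-\tfrac12\bigr)\prod_{l=h+1}^H\alpha_l.$$
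These are distinct within each stage, so $x$ is correct.

**Lemma 2.** *Let $h<H$, $g=f_{h+1}$, $z=(x,x')$ and $z'=(y,y')$. The law of $(z,z')$ is*
$$\sigma+g\sum_{i=1}^{\ell}\delta_{(z_i,z_{i+1})},\tag{5}$$
*where $\sigma$ is a symmetric nonnegative measure and $z_1,\dots,z_\ell,z_{\ell+1}=z_1$ is a cycle of length $\ell=4k-2$. Moreover, $\sigma(z_i,z_i)\ge c/h^2$, with $c>0$ depending only on $n$.*

**Proof.** We list the outcomes with $z\neq z'$, up to mirror images.

- For interior $w$, the moves $(j,w)\to(j+1,w)$ and $(j+1,w)\to(j,w)$ both have mass $f_hq_{h+1}$.
- For $1\le j<k$, the move $(j,k)\to(j+1,k)$ has mass $jg$, and its reverse has mass $(j+1)g$.
- Rule 1 gives $(1,k)\to(0,k-1)$ with mass $g$.
- Rule 2 gives $(0,w)\to(0,w-1)$ with mass $g$, for interior $w$.

After removing the symmetric part, mass $g$ remains on each edge of the path
$$(k,k)\to(k-1,k)\to\dots\to(1,k)\to(0,k-1)\to\dots\to(0,0)$$
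and of its mirror image. Together they form the cycle.

The diagonal masses on this path are $m_h\alpha_{h+1}$ at $(k,k)$, $(q_h-2f_h)\alpha_{h+1}j/k$ at $(j,k)$ for interior $j$, and at least $m_hq_{h+1}/4$ at $(0,w)$ for interior $w$. Each is at least $c/h^2$, and the remaining nodes are mirror images of these. □

### 7.2 Separate batches

**Proof of Theorem 5(a) and (b).** By (5), $z$ and $z'$ have the same law, so the state distributions and transitions agree. At stage $H$, an interior value of $y$ is paired equally often with $x=y+1$ and $x=y-1$, so its fitted reward equals that of the same value of $x$. At the two ends the difference is $f_H/(k\alpha_H)\le3\varepsilon k^{-H}$. This proves (a).

To bound the loss, sum over the pairs $(j+1,j)$ and $(j,j+1)$ at stage 1 and telescope:
$$L(F)\ge f_1\bigl[V_1^*(k)-V_1^*(0)+V_1^F(k)-V_1^F(0)\bigr]\ge2\varepsilon\bigl(\tfrac34-6\varepsilon k^{-H}\bigr)>\varepsilon.$$

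The laws of the data seen through the two candidates differ only in four (state, reward) cells at stage $H$. Each cell changes by $f_H/(2k)\le\varepsilon k^{-H}$ and has probability at least $3/32$ under $F^*$. The $\chi^2$ divergence per sample, and hence the Kullback–Leibler divergence, is at most $\frac{128}3\varepsilon^2k^{-2H}$.

By Pinsker's inequality, the laws of the two batches are within total variation $1/4$. The criterion's inputs under the two orderings are therefore within $1/2$. Its two error probabilities sum to at least $1/2$, which proves (b). □

### 7.3 A shared batch

With shared data the two empirical models fluctuate together, and a criterion could try to exploit this correlation.

**Proof of Theorem 5(c) for scores.** Change the mean reward at stage $H$ to $\frac14+\frac{x+y}{4k}$. This changes the law of the batch by at most $Tf_H/2\le\varepsilon$ in total variation, and makes the law of $((x,r),(y,r))$ symmetric.

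By (5), the pair law at every stage is now a mixture of uniform laws on the edges of cycles of length $1$, $2$ or $\ell$. All these lengths divide $\ell$. Independently for each sample, draw a cycle from the mixture and a uniform starting point, and walk $\ell$ steps.

This produces batches $Z^0,\dots,Z^\ell=Z^0$ such that each $(Z^i,Z^{i+1})$ is distributed as the data seen through $(F^*,F)$. A score cannot strictly decrease at all $\ell$ steps. In the original problem, $F$ therefore scores at least as high as $F^*$ with probability at least $1/\ell-\varepsilon\ge1/(5k)$. It is then selected if listed first. □

**Proof of Theorem 5(c) in general.** We construct an injective map that exchanges the two empirical models and, on an event of constant probability, changes probabilities by a bounded factor. All constants depend only on $n$.

*Sparse stages.* Let $\Lambda\ge1$ be a constant chosen below, and call stage $h$ *sparse* if $Tf_h<\Lambda$. Stage $H$ is sparse. A sample at stage $h$ looks different through the two candidates with probability at most $3kf_h\le\frac1{12}$. Since $f_{h+1}\le f_h/2$, with probability at least $e^{-12k\Lambda}$ no sample of any sparse stage does so. On these stages our map is the identity.

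*The other stages.* Assign each sample, by auxiliary randomization, to a term of (5). This gives multinomial counts $A_i$ for the cycle terms and $N(z,z')$ for the cells of $\sigma$. Write $B_i=N(z_i,z_i)$. The means $\lambda=Tf_{h+1}$ of $A_i$ and $\nu_i$ of $B_i$ satisfy
$$\lambda\ge3\Lambda/(4k),\qquad\lambda/\nu_i\le Ch^22^{-h}.$$

With $b=\lceil2\lambda\rceil$, transpose the off-diagonal counts $N(z,z')$ and set
$$A_i\mapsto b-A_i,\qquad B_i\mapsto B_i+A_i+A_{i-1}-b.\tag{6}$$
This is an involution on integer vectors, and it preserves the total count. It exchanges $B_i+A_i$ with $B_i+A_{i-1}$. Hence it exchanges the transition counts of the two candidates.

*The change in probability.* Put $\theta_h=\lambda^{-1/2}+h2^{-h/2}$. Since $\lambda$ at least halves from one stage to the next, $\sum_h\theta_h^{1/3}\le C$ over the non-sparse stages, uniformly in $\Lambda\ge1$.

Let $t_h=t\theta_h^{-1/6}$. For a large constant $t$, we have $t_h\ge1$, and Chebyshev's inequality shows that with probability at least $1/2$ every $A_i$ and $B_i$, at every non-sparse stage, is within $t_h\sqrt{\text{mean}}$ of its mean.

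On this event their images under (6) are within $Ct_h\sqrt{\text{mean}}$ of their means. Since $t_h\le t\lambda^{1/12}$ and $\nu_i\ge\lambda/C$, a large enough $\Lambda$ makes all these deviations at most half the mean. In particular, the images are valid counts.

A multinomial probability is proportional to the product over cells of $\nu^{\nu+a}/(\nu+a)!$, where $\nu$ is the mean of the cell and $a$ is its deviation. For $|a|\le\nu/2$, Stirling's formula gives
$$\log\frac{\nu^{\nu+a}}{(\nu+a)!}=\nu-\tfrac12\log(2\pi\nu)-\frac{a^2}{2\nu}+O\Bigl(\frac{|a|^3}{\nu^2}+\frac{1+|a|}{\nu}\Bigr).$$
For the cells $A_i$ and $B_i$, the remainder is $O(t_h^3\theta_h)$. Under (6), the deviation of $A_i$ changes from $a$ to $-a+O(1)$, and that of $B_i$ changes by $O(t_h\sqrt\lambda)$. In both cases $a^2/(2\nu)$ changes by $O(t_h^2\theta_h)$. Transposition leaves the product unchanged, since $\sigma$ is symmetric. The total change in log probability is thus at most
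$$C\sum_ht_h^3\theta_h=Ct^3\sum_h\theta_h^{1/2}\le C'.$$

The stages are independent, so the two events above hold together with probability at least $\frac12e^{-12k\Lambda}$. The laws of $(\hat M^*,\hat M^F)$ and $(\hat M^F,\hat M^*)$ therefore have common mass at least $\frac12e^{-12k\Lambda-C'}$. The error probabilities of any marginal criterion under the two orderings sum to at least this amount. □

## 8. CONCLUSIONS

The fitted models determine the correct candidate, and a scalar score can find it, although no fixed objective can. The product construction of [7] is therefore unnecessary for consistency. Its benefit is statistical: already with three states per stage, products need polynomially many samples in the horizon, while every marginal criterion needs exponentially many to reach a small constant error probability.

Several gaps remain. For separate batches the base of the exponential lies between $n-1$ and $2n$. For a shared batch our lower bound has exponent about $H$ and our upper bound about $2H$, and we have not made $c_n$ explicit for general criteria. The finite sample results concern policy evaluation from independent transitions. They do not restrict criteria that read longer stretches of a trajectory, such as $\mathrm{RE}_d$ with $d\ge1$.
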